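# Precise Timing without Design: Counting the Simple Periodic Spike Patterns of Random Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spiking network can be tuned to repeat a prescribed pattern of spikes. We ask which patterns a network has when nothing is tuned. We study $N$ identical leaky integrate-and-fire oscillators on a dense random graph. The couplings are inhibitory, independent, continuously distributed and of order $1/N$. The delays are independent and uniform on an interval below the collective period. We count the non-degenerate periodic patterns in which each neuron fires once per period. With probability tending to one there are $N^{(1/2+o(1))N}$ of them, roughly $\sqrt{N!}$, and all are stable. A prescribed pattern of this kind, with evenly spread firing times and the collective period, is matched by one of them to within $O(N^{-1/100})$. A match to within a small multiple of $N^{-1/2}$ is exponentially unlikely.

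---

Cortical recordings contain spike sequences that recur with millisecond accuracy [1]. Most models explain them by special wiring, such as an embedded synfire chain [2]. Memmesheimer and Timme [3] solved the underlying inverse problem for delayed pulse-coupled oscillators. They described all networks that realize a given periodic pattern, and found that purely inhibitory integrate-and-fire networks realize non-degenerate patterns stably. Later work computed or learned the couplings and estimated how many spikes can be stored [4,5]. In all of these studies the network is fitted to the pattern.

Less is known about networks that have not been fitted. Permutation symmetry can produce $(N-1)!$ copies of one attractor [6], but disorder destroys that symmetry. Weak disorder turns synchrony into a nearly synchronous pattern [7]. Results on convergence to periodic orbits in inhibitory networks [8] do not say how many orbits there are. Zillmer *et al.* [9] observed patterns with one spike per neuron in diluted networks without delay, and estimated their number by counting permutations. Simulations of plastic networks with distributed delays show many more time-locked groups than neurons [10]. Counts for random non-spiking networks concern stationary states [11].

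This leaves a question close to the one on which Ref. [3] ends. Does precise timing need an exact wiring diagram, or does a typical network with random couplings and delays already contain precisely timed patterns? If it does, how many, and which?

Here we answer these questions for simple periodic patterns in dense inhibitory networks. We use the design equations of Ref. [3] in the reverse direction, with the network random and the pattern unknown. An upper bound on the number of solutions follows from the size of the set of networks realizing one pattern. The main work is a matching lower bound that holds for almost every network, and not only on average.

Take $N$ leaky integrate-and-fire neurons with $dV_l/dt=I-V_l$, where $I>1$. When $V_l(t^-)=1$, neuron $l$ fires and is reset to $0$. Its free period is $\Theta=\ln[I/(I-1)]$. A spike of neuron $j$ reaches $l\ne j$ after a delay $\tau_{lj}$ and lowers $V_l$ by $w_{lj}/N$. We call $(l,j)$ an *edge*, and the edges into $l$ *row* $l$.

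All weights and delays are independent. A weight is zero with probability $1-p<1$. Otherwise it has a density on $[w_-,w_+]\subset(0,\infty)$ that is bounded above and away from zero. Write $\bar w=\mathbb E w_{lj}$. The collective period $T_*>\Theta$ is the unique positive root of

$$I-\frac1{1-e^{-T}}-\frac{\bar w}{T}=0. \tag{1}$$

The delays are uniform on $[\tau_-,\tau_+]$, where $0<\tau_-<\tau_+<T_*$. All these parameters are fixed as $N\to\infty$. In particular, the total inhibition $\bar w$ need not be small.

A *pattern* $(t,T)$ will mean a periodic orbit on which neuron $l$ fires exactly at the times $t_l+T\mathbb Z$ and never receives a spike at the instant it fires. It is *stable* if, after a small perturbation, the spike times converge exponentially to a time-shifted copy. Let $M_N$ be the number of patterns, of any period, up to a common time shift.

**Theorem 1.** *With probability tending to one, $M_N\le(C\sqrt N)^N$ and all $M_N$ patterns are stable. Moreover,*

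$$\frac{\ln M_N}{N\ln N}\longrightarrow\frac12\qquad\text{in probability.}$$

**Theorem 2.** *Fix $0<\epsilon\le1/100$ and put $\rho=N^{-\epsilon}$. Let the target $t^\circ\in[0,T_*]^N$ be chosen independently of the network. Assume that it is evenly spread: its $i$th smallest entry is within $\rho$ of $iT_*/N$ for every $i$.*

*(a) With probability tending to one, uniformly in $t^\circ$, at least $N^{(1/2-12\epsilon)N}$ patterns satisfy $|T-T_*|\le C\rho$ and $\max_l|t_l-t_l^\circ|\le C\rho$.*

*(b) With probability at least $1-e^{-cN}$, no pattern satisfies $\max_l|t_l-t^\circ_l|\le c/\sqrt N$.*

Throughout, $N$ is large, and $c,C>0$ are constants that do not depend on $N$ or $t^\circ$. Letting $\epsilon\to0$ in (a) gives the lower bound of Theorem 1. Averaging (a) over permutations shows that one typical network approximates all but a vanishing fraction of the $N!$ evenly spaced firing sequences.

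*How likely is a random network to realize a given pattern?* Define the *lag* $s_{lj}=(t_l-t_j-\tau_{lj})\bmod T$. It is the time from the last arrival of a spike of $j$ to the firing of $l$. Put $G(T)=I(1-e^{-T})-1$. Integrating the voltage equation, the design conditions of Ref. [3] become

$$r_l(t):=\sum_j w_{lj}e^{-s_{lj}}-NG(T)=0, \tag{2}$$

$$\sum_{j:\,s_{lj}\le s}w_{lj}e^{-s_{lj}}<N(I-1)(1-e^{-s}),\qquad 0<s<T. \tag{3}$$

Equation (2) says that the threshold is reached at $t_l$, and (3) that it is not reached at $t_l-s$.

Let $\mathcal A$ be the event that the graph of nonzero weights is strongly connected and that any two neurons share at least $p^2N/2$ inputs. Then $\mathbb P(\mathcal A)\ge1-e^{-cN}$. Condition on such a graph and on the delays. If independent variables have densities bounded by $D_j$, their sum has density at most $(\frac12\sum_jD_j^{-2})^{-1/2}$ [14]. Since the rows are independent, for fixed $(t,T)$,

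$$\mathbb P\big(|r_l|\le z\text{ for all }l\big)\le(Cz/\sqrt N)^N .$$

Every pattern has $\Theta\le T\le(1+w_+)/(I-1)$; the upper bound follows by integrating the voltage equation over a period. Fix $t_1$ and let $(t_2,\dots,t_N,T)$ range over a bounded open box that contains all patterns and has $T>\Theta/2$. Near a pattern, each $r_l$ is smooth with gradient of $\ell^1$ norm at most $CN$. For small $z$, each pattern is therefore the center of a cube of side $z/(CN)$ on which all $|r_l|\le z$. Hence

$$M_N\le\liminf_{z\to0}\,(CN/z)^N\,\mathrm{Vol}\{|r_l|\le z\text{ for all }l\}.$$

Fatou's lemma gives the Kac–Rice bound $\mathbb E[M_N\mathbf 1_{\mathcal A}]\le(C\sqrt N)^N$. Markov's inequality then gives the upper bound of Theorem 1. Confining each $t_l$, $l\geq 2$, to an interval of length $5c/\sqrt N$ reduces the bound to $C\sqrt N(5Cc)^{N-1}$. For small $c$ this proves Theorem 2(b).

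*When does an approximate solution yield an exact pattern?* By (1), we can fix constants $\bar w/T_*<b_0<b_1<b_2<I-1$. Call row $l$ *clear* if all its nonzero edges have $s_{lj}\le T-1/N$ and

$$\sum_{j:\,s_{lj}\le s}w_{lj}\le b_2Ns\qquad\text{for all }s\ge0. \tag{4}$$

**Lemma 1.** *There is a constant $\eta>0$ such that the following holds on $\mathcal A$. If $|T-T_*|\le\eta$, all rows are clear, and all $|r_l(t)|\le\eta$, then there is a pattern within $O(1/N)$ of $(t,T)$ in every coordinate.*

*Proof.* Take $t_l\in[0,T)$ and write $s_{lj}=t_l-t_j-\tau_{lj}+k_{lj}T$ with $k_{lj}\in\{0,1,2\}$. Freeze these integers. For the times $t_l+\ln x_l$ and the period $T+\vartheta$, Eq. (2) reads

$$P(\vartheta)x=x,\qquad P_{lj}(\vartheta)=\frac{w_{lj}e^{-s_{lj}-k_{lj}\vartheta}}{NG(T+\vartheta)} .$$

The row sums of $P(0)$ are $1+O(\eta/N)$. Since $G'>0$, they all exceed $1$ at $\vartheta=-C\eta/N$ and are all below $1$ at $\vartheta=C\eta/N$. At some intermediate $\vartheta$ the spectral radius is $1$. Let $x\ge0$ be a Perron vector with $\max x_l=1$.

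On $\mathcal A$, any two normalized rows of $P$ overlap in mass at least $c$. So $\operatorname{osc}x=\max x_l-\min x_l$ satisfies $\operatorname{osc}x\le(1-c)\operatorname{osc}x+C\eta/N$. Thus all times and lags move by $O(\eta/N)$.

In a clear row, nonzero edges have $w_-/(b_2N)\le s_{lj}\le T-1/N$. For small $\eta$ their new lags therefore lie in $(0,T+\vartheta)$, so (2) holds. Also, (4) persists with $b_2$ replaced by $b_2(1+O(\eta))<I-1$. Integration by parts gives (3). ∎

It remains to find many configurations to which Lemma 1 applies. A typical evenly spaced configuration has residuals $r_l$ of order $\sqrt N$. Moving one neuron changes its residual erratically and disturbs the other rows. We therefore reveal the network in stages. Coarse information is used to reduce all residuals by a small power of $N$. Further information is used to make the rows clear. The remaining randomness then selects many configurations with all $|r_l|\le\eta$.

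We use the scales

$$L=\lceil\ln^2N\rceil,\quad\delta=\rho^4,\quad n=\delta N,\quad\lambda=\frac LN,\quad m=\rho^2N^{1/4}+O(1),\quad d=\frac Tm,\quad h\asymp\frac\lambda\delta ,$$

where $d/h$ is an integer, and $m$ and $T$ are fixed below. They satisfy $\lambda\ll h\ll Lh\ll\rho^8d\ll d\ll\delta^2$.

We write *w.o.p.* (with overwhelming probability) for probability $1-O(N^{-A})$ for every $A$, uniformly in all indices. Polynomially many such events hold simultaneously w.o.p. By Markov's inequality, the conditional probability of such an event, given any information, is at least $1-N^{-5}$ w.o.p.

*What can reduce the residuals systematically?* Delayed inhibition holds clusters of neurons together [12]. We use a weak form of this effect, with $m$ clusters at the *sites* $0,d,\dots,(m-1)d$.

Let $\alpha_\pm$ be the fractional parts of $\tau_\pm/d$. A torus rotation returns to any neighborhood of the origin with bounded gaps. Choose $m-1$ to be such a return time for the rotation by $(\tau_-/T_*,\tau_+/T_*)$. Then, for $T=T_*+O(m^{-2})$, the numbers $0<\alpha_-<\alpha_+<1$ are separated by a constant. Put

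$$K(x)=\mathbb E\,e^{-((x-\tau)\bmod T)},\qquad F(x)=\frac1m\sum_{i=1}^mK(x-id).$$

Summing a geometric series gives

$$F'(x)=\frac{1-e^{-T}}{m(1-e^{-d})(\tau_+-\tau_-)}\Big[e^{-((x-\tau_-)\bmod d)}-e^{-((x-\tau_+)\bmod d)}\Big].$$

Hence $|F'|\le Cd$ and $\kappa:=-F'(0)\asymp d$. The function $F$ has period $d$ and mean $(1-e^{-T})/T$, so $F(0)$ is within $O(d^2)$ of this mean. The left side of (1) has positive derivative. By the intermediate value theorem we can therefore fix $T=T_*+O(m^{-2})$ such that

$$\bar wF(0)=G(T). \tag{5}$$

Give the neuron with the $i$th smallest target time the reference site $d\lfloor(i-1)m/N\rfloor$. Divide the sites into consecutive blocks of between $\rho m$ and $2\rho m$ sites. Let $Q$ be the product law under which $a_l$ is a uniform site in the block containing the reference site of $l$, and $v_l$ is uniform on $[-\rho^8d,\rho^8d]$. These variables are independent of the network, and $|a_l-t_l^\circ|\le C\rho$.

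Call $a$ *balanced* if it has the same occupation numbers as the reference assignment. These numbers differ by at most one, so they form a mode of the multinomial law in each block. Thus

$$Q(a\text{ is balanced})\ge(N+1)^{-m}. \tag{6}$$

The first stage reveals a *label* for each edge. Choose intervals $\mathcal I\subset[\tau_-,\tau_+]$ and $\mathcal W$ such that $We^{-\tau}\in[w_-,w_+]$ on $\mathcal W\times\mathcal I$. Place a *cell* of length $\delta$ uniformly in $\mathcal I$. Draw $\tau$ uniformly from the cell and $W$ uniformly from $\mathcal W$, and set $w=We^{-\tau}$. The resulting law has bounded density with respect to the true law of $(w,\tau)$. We may therefore regard each edge as generated in this way with a small constant probability.

Such an edge is *flexible*, and its label records its type, $W$ and its cell. The other edges are *ordinary*. Their label records the type, $w$, and the cell containing $\tau$ in a fixed partition of $[\tau_-,\tau_+]$ into equal cells of length $\asymp\delta^2$.

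Given the labels, the delays are independent, with densities at most $(1+\gamma)/|\text{cell}|$. By making flexible edges rare enough, we arrange that $(1+\gamma)\bar w/T_*<b_0$. Let $\psi_{lj}(x)$ equal this density bound if $x$ is within $d$ of the cell modulo $T$, and zero otherwise. Let $w^+_{lj}\le e^\delta w_{lj}$ be the largest weight compatible with the label.

For each balanced $a$, w.o.p., all $l$ and $x\in d\mathbb Z$ satisfy

$$\sum_jw^+_{lj}\psi_{lj}(x-a_j)\le b_0N,\qquad\sum_j\psi_{lj}(x-a_j)\le CN,\qquad\sum_k\psi_{kl}(a_k-a_l)\le CN. \tag{7}$$

Indeed, $|\text{cell}|/d+O(1)$ sites lie within $d$ of a cell. So the first sum has mean $(1+\gamma+o(1))\bar wN/T$, and the others have mean $O(N)$. The terms are independent and $O(\delta^{-2})$, and Hoeffding's inequality applies.

Let $\bar r_l(t)$ be the conditional mean of $r_l(t)$ given the labels. Define the *draft* configuration

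$$y=a+u+v,\qquad u_l=\frac{\bar r_l(a)}{N\bar w\kappa},$$

with $u_l$ replaced by $0$ if $|\bar r_l(a)|>L\sqrt N$. Then $|y_l-a_l|\le U:=CLm/\sqrt N=o(d)$ always.

**Lemma 2.** *For each balanced $a$, w.o.p., $|\bar r_l(y)|\le CL^2\rho^4\sqrt N$ for all $l$.*

*Proof.* By (5), $\bar r_l(a)$ has mean $O(m)$. Up to a constant it is a sum of independent bounded terms, so w.o.p. no replacement occurs. The shifts $z_j=u_j+v_j$ are independent and have means $O(m^2/N)$. Each depends only on row $j$ and $v_j$.

Fix $l$ and condition on $z_j$ for $j\ne l$. For fixed $|z|\le U$, let $t_l=a_l+z$ and $t_j=y_j$ otherwise. Then $\bar r_l(t)-\bar r_l(a)$ is a sum of independent bounded terms, each of variance $O(U)$ by Jensen's inequality. By Bernstein's inequality it is within $L\sqrt{NU}$ of its mean w.o.p. A net extends this to all $|z|\le U$, because $\bar r_l$ is $CN\delta^{-2}$-Lipschitz.

The function $K$ is smooth except at $\tau_\pm+T\mathbb Z$, and these points are at distance at least $cd$ from $d\mathbb Z$. So the mean equals

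$$\bar w\sum_{j\ne l}K'(a_l-a_j)(z-z_j)+O(NU^2).$$

Here $\sum_jK'(a_l-a_j)=-N\kappa+O(m)$. By Hoeffding's inequality, $\sum_jK'(a_l-a_j)z_j=O(m^2+L\sqrt N\,U)$ w.o.p. All error terms are $O(L^2m^2)$. Taking $z=u_l+v_l$ gives

$$\bar r_l(y)=-N\bar w\kappa v_l+O(L^2m^2).$$

Both $N\kappa|v_l|$ and $m^2$ are $O(\rho^4\sqrt N)$. ∎

*How is premature firing prevented?* The second stage reveals the delays of all ordinary edges, and of those flexible edges whose delay is within $\lambda$ of $h\mathbb Z$. The other edges are *hidden*. Write $\mathbb P_1$ and $\mathbb E_1$ for probability and expectation given everything revealed so far. The hidden delays are independent, and each is uniform on its cell minus the $\lambda$-neighborhood of $h\mathbb Z$.

Let $x_{lj}=(t_l-t_j)\bmod T$. A hidden edge contributes $We^{-x_{lj}}$ to $r_l(t)$ if $\tau_{lj}<x_{lj}$, and $We^{-x_{lj}-T}$ if $\tau_{lj}>x_{lj}$. This is the reason for labeling by $W$. Let $B_l(t)$ be the set of hidden edges in row $l$ whose cell contains $x_{lj}$. Then

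$$r_l(t)=\mathbb E_1r_l(t)+\sum_{j\in B_l(t)}J_j\big(\mathbf 1[\tau_{lj}<x_{lj}]-\pi_j\big), \tag{8}$$

where $J_j=W_{lj}e^{-x_{lj}}(1-e^{-T})\asymp1$ and $\pi_j=\mathbb P_1(\tau_{lj}<x_{lj})$.

We now round the draft to the grid $h\mathbb Z$. Read lags modulo $T$ and call $(-1/N,\lambda]$ the *window*. A partial row is *acceptable* if no nonzero edge has lag in $(-1/N,0)$, and the weight with lag in $[0,s]$ is at most $b_1Ns$ for $0\le s\le\lambda$.

For $l=1,\dots,N$, try in turn the $L$ grid points following $y_l$. Let $t_l$ be the first for which all rows of the subnetwork $\{1,\dots,l\}$ are acceptable, and stop if there is none. On the grid no hidden edge can fall in the window, so this procedure uses only revealed information.

**Lemma 3.** *For each balanced $a$, w.o.p., the procedure succeeds and its output $t$ satisfies, for every $l$:*

*(i) $\mathbb P_1(\text{row }l\text{ is not clear})\le N^{-5}$;*

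*(ii) $|\mathbb E_1r_l(t)|\le\rho^{3/2}\sqrt n$;*

*(iii) $|B_l(t)|\le Cn$, and for all $|\omega|\le1/\rho$,*

$$\sum_{j\in B_l(t)}\pi_j(1-\pi_j)(1-\cos\omega J_j)\ge cn\min(1,\omega^2).$$

*Proof.* Condition on $v$ and on labels satisfying (7). Suppose each $t_j$ is within $o(d)$ of $a_j$. The density of $s_{lj}$ at $s$ is then at most $\psi_{lj}(x-a_j)$, where $x\in d\mathbb Z$ is nearest to $t_l-s$. Hence the weight $X$ of the edges of one row with lag in a given interval of length $s$ obeys

$$\mathbb Ee^{\beta X}\le e^{\beta b'Ns},\qquad b'=(b_0+b_1)/2, \tag{9}$$

for a small constant $\beta>0$. This bound is a product of bounds for single edges. It survives if all densities are multiplied by $1+o(1)$.

A trial for neuron $l$ inspects the edges between $l$ and earlier neurons. It learns whether each lag is in the window and, if so, *locates* it. Each edge is inspected on at most $L$ disjoint intervals, of total probability $O(L\lambda/\delta^2)=o(1)$. Given the history, the edges therefore remain independent. Located edges cannot fall in a later window, and the densities of the others grow by a factor of at most $1+o(1)$.

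Call a partial row *tight at* $i\in\{1,\dots,L\}$ if its weight with lag in $[0,i/N]$ exceeds $b_1(i-1)-w_+$. In a trial, the new row is tight at $i$ with probability at most $Ce^{-ci}$, by (9). Take a large constant $i_0$. With probability at least $e^{-Ci_0}$ the new row has no lag in $(-1/N,i_0/N]$. Given this, with probability at least $1/2$ it is tight at no $i>i_0$. So the new row is acceptable with probability at least $c$.

For an earlier row $k$, let $\sigma_k\ge1$ be the largest $i$ at which it is tight. The new edge $(k,l)$ can spoil this row only if its lag is in $(-1/N,\sigma_k/N]$. Writing $\psi_{kl}=\psi_{kl}(a_k-a_l)$, each trial thus succeeds with conditional probability at least

$$c\exp\Big(-\frac4N\sum_k\psi_{kl}\sigma_k\Big). \tag{10}$$

The $\sigma_k$ only increase, so we bound their final values, setting $\sigma_k=0$ for rows never placed. Success of a trial imposes a separate condition of probability $1-o(1)$ on each outgoing edge, and one condition of probability at least $c$ on the incoming edges. Given success, the outgoing edges therefore stay independent with the same density bounds, up to $1+o(1)$. The joint law of the incoming edges grows by a factor of at most $1/c$.

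Fix a set $S$ of rows and integers $i_k\ge1$. Let $X_k$ be the final weight in row $k$ with lag in $[0,i_k/N]$. Conditioning turn by turn and multiplying the single-edge bounds behind (9) gives

$$\mathbb E\exp\Big(\beta\sum_{k\in S}X_k\Big)\le\prod_{k\in S}Ce^{\beta b'i_k},\qquad\text{hence}\qquad\mathbb P(\sigma_k=i_k\text{ for all }k\in S)\le\prod_{k\in S}Ce^{-ci_k}.$$

Put $g_k=c'\delta^2\psi_{kl}$ with $c'$ small. Expanding $\prod_k[1+(e^{g_k\sigma_k}-1)]$ and using (7), we find

$$\mathbb Ee^{\sum_kg_k\sigma_k}\le\prod_k(1+Cg_k)\le e^{C\delta^2N}.$$

So $\sum_k\psi_{kl}\sigma_k\le CN$ for all $l$ w.o.p. While this holds, (10) is bounded below, and all $L$ trials of a neuron fail with probability at most $e^{-cL}$. The procedure therefore succeeds w.o.p.

For (i), it remains to bound the weight with lag in $(\lambda,s]$. By Chernoff's bound, w.o.p. each trial locates $O(L)$ incoming edges. Also w.o.p., each row has $O(NLh)$ edges whose lag at the draft is within $2Lh$ of $T\mathbb Z$.

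Edges of row $l$ located in rejected trials of $l$ have final lags within $\lambda$ of $h,2h,\dots$, with $O(L)$ edges for each multiple. Those located in rejected trials of later neurons have final lags above $T-2Lh$, and there are $O(NLh)$ of them. Together they contribute $o(Ns)$. By (9), the unlocated edges contribute at most $b_1N(s-\lambda)+(b_2-b_1)Ns/2$ for all $s\ge\lambda$, w.o.p. The window contributes at most $b_1N\lambda$. So all rows are clear w.o.p., which implies (i).

For (ii), $\mathbb E_1r_l(y)-\bar r_l(y)$ is, given the labels and $v$, a sum of independent bounded centered terms. By (7), the point $(y_l-y_j)\bmod T$ lies in the cell for $O(\delta^2N)$ ordinary edges and $O(\delta N)$ flexible ones. These terms have variance $O(1)$ and $O(\lambda/h)=O(\delta)$, respectively. Other ordinary edges give variance $O(\delta^4)$, and other flexible edges give none. So the difference is $O(L\delta\sqrt N)$ w.o.p.

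The count of edges near $T\mathbb Z$ gives $|r_l(t)-r_l(y)|\le CNLh$ w.o.p. Since $|r_l|\le CN$, the same bound holds for the conditional means. Lemma 2 now gives (ii), because $L^2\rho^4\sqrt N\ll\rho^{3/2}\sqrt n$.

In (iii), the size bound follows from (7). For the other bound we drop the conditioning on labels. Let $\Gamma_l$ be the set of $j$ with $(t_l^\circ-t_j^\circ)\bmod T$ in the middle third of $\mathcal I$. The target is evenly spread, so $|\Gamma_l|\ge cN$.

Fix $\omega$ and evaluate $x_{lj}$ and $J_j$ at $a$. Independently for each $j\in\Gamma_l$, with probability at least $c\delta$, the edge is hidden, $x_{lj}$ is in the middle third of its cell, and $|\sin(\omega J_j/2)|\ge c\min(1,|\omega|)$. The last condition uses that $W$ is uniform. So w.o.p. at least $cn$ edges qualify. For small $|\omega|$ the sine condition is automatic, and a net of mesh $1/N$ covers the other $\omega$. Passing from $a$ to $t$ changes $x_{lj}$ and $J_j$ by $o(d)$. For the qualifying edges this leaves $\pi_j\in[1/4,3/4]$ and preserves the sine bound, since $d\ll\rho$. ∎

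By Lemma 3 and Markov's inequality, with probability tending to one the revealed information is such that at least half of the balanced pairs $(a,v)$, in $Q$-measure, give an output satisfying (i)–(iii). Fix such information. Let $\nu$ be the law of the output when $Q$ is conditioned on these pairs, and call the configurations in its support *candidates*. By (6),

$$\text{the conditioned law of }(a,v)\text{ has density at most }e^{N^{1/3}}\text{ with respect to }Q. \tag{11}$$

*Which candidates solve the equations?* Take a smooth nonzero function $0\le\varphi\le1$ supported in $[-\eta,\eta]$, and put

$$f_l(t)=\frac{\varphi(r_l(t))}{\mathbb E_1\varphi(r_l(t))},\qquad\theta_l(t,t')=\frac{|B_l(t)\cap B_l(t')|}{n}.$$

The next lemma shows that candidates sharing few hidden edges pass the test of row $l$ almost independently.

**Lemma 4.** *Every candidate has $\mathbb E_1\varphi(r_l(t))\asymp n^{-1/2}$, so $f_l\le C\sqrt n$. If candidates $t^1,\dots,t^k$ have pairwise overlaps $\theta_l\le\theta\le c/k$, then*

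$$\Big|\mathbb E_1\prod_{i=1}^k\big(f_l(t^i)-1\big)\Big|\le C_k(\theta+\rho^3)^k. \tag{12}$$

*Proof.* Let $H\subset B_l(t)$ with $|H|\le cn$, for small $c$. Split the sum in (8) into the part $S_H$ over $H$ and the rest $S$. By (iii), $S$ has variance $\sigma_H^2=\sigma_\emptyset^2-O(|H|)\asymp n$, and

$$|\mathbb E_1e^{\mathrm i\omega S}|\le e^{-cn\min(1,\omega^2)}\qquad(|\omega|\le1/\rho).$$

For small $|\omega|$, Taylor expansion gives $\mathbb E_1e^{\mathrm i\omega S}=e^{-\sigma_H^2\omega^2/2}+O(n|\omega|^3e^{-cn\omega^2})$. Also $\hat\varphi(\omega)=\hat\varphi(0)+O(|\omega|)$, and smoothness gives $\int_{|\omega|>1/\rho}|\hat\varphi|=O(1/N)$. Fourier inversion yields, uniformly in $z$,

$$\mathbb E_1\varphi(z+S)=\frac{\int\varphi}{\sqrt{2\pi}\,\sigma_H}\,e^{-z^2/(2\sigma_H^2)}+O(1/n).$$

With $H=\emptyset$ and (ii), this is the first claim. Taking $z=\mathbb E_1r_l(t)+S_H$ and dividing gives

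$$\big|\mathbb E_1[f_l(t)\mid\text{delays in }H]-1\big|\le C\Big(\frac{|H|+S_H^2}{n}+\rho^3\Big).$$

The $k$th moment norm of the right side is at most $C_k(|H|/n+\rho^3)$.

Now condition on the delays of all edges that lie in at least two of the sets $B_l(t^i)$. By (8), the $k$ factors in (12) become independent. Each set contains at most $k\theta n$ such edges, so Hölder's inequality gives (12). ∎

We also need to control pairs of candidates that resemble each other. Put

$$R_l(t,t')=\max\{1,\mathbb E_1f_l(t)f_l(t')\}\le C\sqrt n,\qquad\Delta_j=t_j-t_j'.$$

Let $q$ be the largest fraction of the $\Delta_j$ in an interval of length $2\delta$. Since $|\Delta_j|\le C\rho$, we have $q\ge c\rho^3$. Let $\mathcal B$ be the set of pairs with $q>C_1\rho^3$ or $\max_l\theta_l>\rho$, where $C_1$ is a large constant.

Let $\mu_l$ be a median of $|\Delta_l-\Delta_j|$ over $j\in\Gamma_l$. Call row $l$ *typical* for the pair if two conditions hold. First, $\theta_l\le Cq$. Second, at least $cn$ of its hidden edges have $|\Delta_l-\Delta_j|\ge\mu_l$ and have $x'_{lj}=(t_l'-t_j')\bmod T$ in the middle third of their cell.

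**Lemma 5.** *With probability tending to one, every pair of candidates has at most $\sqrt N$ atypical rows, and*

$$\int_{\mathcal B}\prod_lR_l\;d\nu\,d\nu\le e^{-\rho^5N/7}. \tag{13}$$

*Proof.* First fix any two grid configurations within $C\rho$ of the target. An edge in $B_l(t)\cap B_l(t')$ has $|\Delta_l-\Delta_j|\le\delta$. There are at most $qN$ such $j$, and each lies in $B_l(t)$ with probability $O(\delta)$. At least $cN$ edges meet the second requirement with probability at least $c\delta$ each. So rows are atypical independently, with probability at most $e^{-c\rho^3n}$. There are at most $N^{2N}$ pairs, and $N^{2N}2^Ne^{-c\rho^3n\sqrt N}\to0$. This proves the first claim. The rest of the proof is deterministic given the revealed information.

Under $Q\otimes Q$, the differences $a_j-a_j'$ fall independently into a given interval of length $O(\delta)$ with probability $O(\rho^3)$. Cover their range by at most $N$ overlapping intervals of this kind. The binomial tail bound and (11) give

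$$(\nu\otimes\nu)(q\ge x)\le(C\rho^3/x)^{xN}\qquad(x\ge\rho^3). \tag{14}$$

Next fix a candidate $t$ and $a_l'$. An edge of $B_l(t)$ can lie in $B_l(t')$ only if $a_l'-a_j'$ is within $d$ of its cell modulo $T$. Under $Q$ these at most $Cn$ events are independent, each of probability $O(\rho^3)$. So at least $\rho n$ of them occur with probability at most $(C\rho^2)^{\rho n}$. With (11) and (14), this gives

$$(\nu\otimes\nu)(\mathcal B)\le e^{-\rho^5N}. \tag{15}$$

We claim that typical rows satisfy

$$R_l\le CL\,\chi(\mu_l),\qquad\chi(x)=\min\big\{\sqrt n,\ \max(1,\sqrt{\delta/x})\big\}. \tag{16}$$

Put $D=n\min(1,\mu_l/\delta)$. If $D\le L^2$, the claim follows from $R_l\le C\sqrt n$. Otherwise condition on all indicators $\mathbf 1[\tau_{lj}<x_{lj}]$, which fixes $r_l(t)$. Consider the $cn$ edges supplied by typicality. For each, the delay lies between the grid points $x_{lj}$ and $x'_{lj}$ with probability at least $cD/n$, and on the far side of $x'_{lj}$ with probability at least $1/4$.

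The conditional variance of $\mathbf 1[\tau_{lj}<x'_{lj}]$ thus has mean at least $cD/n$. These variances are independent and bounded, so they sum to at least $cD$ w.o.p. By the Kolmogorov–Rogozin inequality [15], a sum of independent two-valued variables with jumps $\asymp1$ and total variance at least $cD$ falls in a given unit interval with probability at most $C/\sqrt D$. Hence $R_l\le C\sqrt{n/D}$, which proves (16).

We use (16) to show that

$$\int\prod_lR_l^{3/2}\,d\nu\,d\nu\le L^{3N}. \tag{17}$$

For each pair there is a set $A$ of $L$ neurons such that every $l$ has some $j\in A$ with $|\Delta_l-\Delta_j|\le\mu_l$. Indeed, a random set fails with probability at most $Ne^{-cL}$. Therefore

$$\prod_lR_l^{3/2}\le N^{\sqrt N+L}\sum_{|A|=L}\ \prod_{l\notin A}\Big(CL^{3/2}\sum_{j\in A}\chi(|\Delta_l-\Delta_j|)^{3/2}\Big).$$

Let $Y$ be the value of $|\Delta_l-\Delta_j|$ for the two drafts. Rounding changes it by at most $4Lh$, so

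$$\chi(|\Delta_l-\Delta_j|)\le C\big(1+\sqrt{\delta/Y}\big)+\sqrt n\,\mathbf 1[Y\le8Lh].$$

Use (11) to pass to $Q\otimes Q$. Integrate first over the independent $v_l$, $l\notin A$, and recall that $u$ does not depend on $v$. Let $Y_0=|(a_l-a_l')-(a_j-a_j')|\in d\mathbb Z$. If $Y_0\ne0$, then $Y\ge Y_0/2$, and the average of $\chi^{3/2}$ is at most $C+C(\delta/Y_0)^{3/4}$. If $Y_0=0$, it is at most

$$C\Big(\frac{\delta}{\rho^8d}\Big)^{3/4}+C\,\frac{n^{3/4}Lh}{\rho^8d}.$$

Now average over the independent $a_l$, $l\notin A$. The first case contributes $O(1)$. The second has probability $O(d/\rho)$ and contributes $O(N^{-1/16}\rho^{-9/2}+L^2N^{-1/4}\rho^{-10})=o(1)$. Each factor therefore averages to at most $CL^{5/2}$, and (17) follows.

Take a small constant $c_1$. If $q\le c_1$, then (12) gives $R_l\le1+Cq^2$ on typical rows, so $\prod_lR_l^{6/5}\le N^{\sqrt N}e^{Cq^2N}$. For $C_1\rho^3<q\le c_1$, the last factor is offset by (14). The pairs with $q>c_1$ contribute at most $L^{12N/5}(C\rho^3)^{c_1N/5}\le1$, by (14), (17) and Hölder's inequality. Summing over the at most $N$ values of $q$ gives

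$$\int\prod_lR_l^{6/5}\,d\nu\,d\nu\le e^{C\rho^6N}.$$

Hölder's inequality and (15) now give (13). ∎

*Do many candidates pass all $N$ tests?* We reveal the hidden delays one row at a time and follow the logarithm of the surviving mass. This scheme is adapted from the work of Perkins and Xu on the perceptron [13]. Here the order of the rows is chosen adaptively.

Put $\tilde f_l=f_l\,\mathbf 1[\text{row }l\text{ is clear}]$. After a set $S_i$ of $i$ rows has been revealed, let

$$Z_i=\int\prod_{l\in S_i}\tilde f_l\,d\nu,\qquad d\nu_i=Z_i^{-1}\prod_{l\in S_i}\tilde f_l\,d\nu,$$

$$\Phi_i=\int_{\mathcal B}\ \prod_{l\in S_i}\tilde f_l(t)\tilde f_l(t')\prod_{l\notin S_i}R_l(t,t')\;d\nu\,d\nu .$$

Next reveal the remaining row $l$ that is least likely to be atypical under $\nu_i\otimes\nu_i$. By Lemma 5, this probability is at most $\sqrt N/(N-i)$. Stop if $\Phi_i>e^{-\rho^5N/8}$ or $Z_i<e^{-\rho^5N/32}$.

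The rows are independent under $\mathbb P_1$, so $\Phi_i$ is a nonnegative supermartingale. By (13) and the maximal inequality, the first stopping condition is met with probability $o(1)$. Before stopping,

$$(\nu_i\otimes\nu_i)(\mathcal B)\le\Phi_i/Z_i^2\le e^{-\rho^5N/16}.$$

Since $f_l\le C\sqrt n$, pairs in $\mathcal B$ are then negligible in every fixed moment.

Write $Z_{i+1}=Z_i(1+\xi_i-\zeta_i)$, where $\xi_i=\int(f_l-1)\,d\nu_i$ and $\zeta_i=\int(f_l-\tilde f_l)\,d\nu_i\ge0$. Set both to zero after stopping. Expand the powers of $\xi_i$ as integrals over independent candidates. Given the past, (12) and Lemma 3(i) yield, for every even $k$,

$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i^2\le C\rho^6+\frac{\sqrt N}{N-i},\qquad\mathbb E\xi_i^k\le C_k\rho^k,\qquad\mathbb E\zeta_i\le N^{-4}.$$

Choose $k\ge2/\epsilon$. With probability tending to one, all $|\xi_i|\le1/4$ and all $\zeta_i\le N^{-2}$. The variances sum to $O(\rho^6N)$. By the inequalities of Markov and Doob, with probability tending to one, $\sum_i\xi_i^2\le\rho^{11/2}N$ and all partial sums of the $\xi_i$ exceed $-\sqrt N$. On these events

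$$\ln Z_i\ge-\sqrt N-2\rho^{11/2}N-1>-\rho^5N/32$$

up to and including the stopping time. So the second stopping condition is never met, and $Z_N\ge e^{-N}$ with probability tending to one.

It remains to count. A candidate determines $a$, hence $u$, and it confines each $v_l$ to an interval of length $Lh$. By (11), its $\nu$-mass is at most $(CLh/\rho^9)^N$. Also $\prod_l\tilde f_l\le(C\sqrt n)^N$. The number of candidates with all rows clear and all $|r_l|\le\eta$ is therefore at least

$$\Big(\frac{c\rho^9}{Lh\sqrt n}\Big)^N\ge\Big(\frac{c\rho^{11}\sqrt N}{L^2}\Big)^N .$$

On $\mathcal A$, Lemma 1 turns each of them into a pattern within $C\rho$ of the target. Since $h\gg1/N$, two candidates give the same pattern only if they differ by a common shift. So each pattern arises at most $N$ times. This proves Theorem 2(a).

*Are these patterns attractors?* Stability under inhibition is due to Memmesheimer and Timme [3]; see also [8]. We include a short proof, using the known linearity of the firing condition in exponentiated spike times [16].

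Assume $\mathcal A$, and let $t_l(i)$ be the $i$th spike time of $l$ on an orbit near a pattern $(t,T)$. Threshold crossings are transversal, (3) is strict, and no spike arrives at a firing time. So, while the deviations are small, each interspike interval receives the same spikes as on the pattern, and

$$(I-1)e^{t_l(i)}=Ie^{t_l(i-1)}+\frac1N\sum_jw_{lj}\,e^{t_j(i-k_{lj})+\tau_{lj}}.$$

By (2), $x_l(i)=e^{t_l(i)-t_l-iT}$ is thus a fixed convex combination of $x_l(i-1)$ and the values $x_j(i-k_{lj})$, which all belong to earlier spikes. Small deviations therefore stay small. Substituting in firing order gives a stochastic matrix that advances $(x(i-1),x(i-2))$ by one period. The graph is strongly connected and $x_l(i-1)$ has a positive coefficient, so this matrix has a single closed class, which is aperiodic. All $x_l(i)$ converge exponentially to a common value, which is a time shift. This completes the proof of Theorem 1.

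To summarize, a dense random inhibitory network with distributed delays has $N^{(1/2+o(1))N}$ stable simple periodic patterns, with probability tending to one. The choice among them amounts to about $\frac12\log_2N$ bits of spike timing per neuron, with neither symmetry nor training. For evenly spread targets at the collective period, design is unnecessary at accuracy $O(N^{-1/100})$, because the pattern can be selected by the initial state. At accuracy $c/\sqrt N$ a random network almost never suffices.

The results are asymptotic, and several questions remain open. (i) We have not located the transition between these two accuracies. (ii) Our stability statement is local, and we do not claim that a random initial state reaches one of the patterns. (iii) Patterns with several spikes per neuron, sparse graphs and excitatory couplings are not covered. The design conditions of Ref. [3] still separate neuron by neuron in those cases, which makes them natural next targets for this method.
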